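\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thrm]{Example}
\numberwithin{equation}{section}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf Exact laws of Bargmann invariants of Haar-random pure states:\\
a chord formula, the boundary exponent, and the singularity at the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Delta_n$ be the cyclic Bargmann invariant of $n\geqslant3$ independent Haar-random pure states in dimension $d\geqslant2$. L.~Zhang recently evaluated its density for three qubit states, and asked how the density of $\Delta_3$ behaves at the boundary of its support and at the origin when $d\geqslant3$. We determine the density and answer both questions for all such $n$ and $d$. The density at $z$ is a finite sum of explicit Mellin--Barnes integrals, one for each side or diagonal of the regular $n$-gon that the ray through $z^{1/n}$ crosses beyond that point. Each term involves three integrations, whatever $n$ and $d$ are. Near each boundary point other than the corner $z=1$, the density is asymptotic to an explicit multiple of the distance to the boundary raised to the power $(n-2)(d-1)-1$. At the origin it grows like $\log^{n-1}(1/|z|)$ when $d\geqslant3$, except for four qutrit states, where it grows like $\log^4(1/|z|)$. For qubits it grows like $\log^{n-2}(1/|z|)$ if $n$ is odd and like $|z|^{-2/n}$ if $n$ is even. All leading coefficients are computed. We also show that the phase of $\Delta_n$ has an elementary density, and give an exact series for the probability that $\Re(\Delta_n)<0$.
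\end{abstract}

\setcounter{tocdepth}{2}{\small\tableofcontents}

%===================================================%
\section{Introduction}
%===================================================%

The cyclic Bargmann invariant of unit vectors $\psi_1,\ldots,\psi_n\in\bbC^d$ is
\[
\Delta_n=\Inner{\psi_1}{\psi_2}\Inner{\psi_2}{\psi_3}\cdots\Inner{\psi_n}{\psi_1},
\]
where the inner product is linear in its second argument \cite{Bargmann}. Its argument is the geometric phase of the cycle, and values outside $[0,1]$ witness coherence or imaginarity without reference to a basis \cite{OBG,Fernandes}. Its range is known. After the partial results of \cite{Fernandes,ZXL,LiTan}, Pratapsi et al.\ \cite{Pratapsi} and Xu \cite{Xu} proved that for every $d\geqslant2$ the range is
\[
\cB_n=\{w^n:w\in\mathcal P_n\},
\]
where $\mathcal P_n$ is the convex hull of the $n$-th roots of unity.

When the $\psi_j$ are independent and Haar distributed and $n\geqslant3$, the invariant has a planar density $f_n^{(d)}$ on $\cB_n$. Zhang \cite[Theorem~6.3 and Proposition~6.4]{Zhang} expressed $f_3^{(2)}$ by a complete elliptic integral, and found its boundary values and its logarithmic singularity at $0$. For the other pairs $(n,d)$, that paper gives a recursion in which the number of integrations grows with $n$. It lists the behaviour of $f_3^{(d)}$ at the boundary and at the origin, for $d\geqslant3$, as an open problem \cite[Section~7]{Zhang}.

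Here we give a formula for $f_n^{(d)}$ with a fixed number of integrations, and use it to solve that problem for every cycle length. The range depends only on the sides of $\mathcal P_n$. The density turns out to depend on the diagonals as well.

\subsection{Main results}

Throughout, $n\geqslant3$ and $d\geqslant2$, the vectors $\psi_j$ are independent and Haar distributed, and
\[
\nu=(n-2)(d-1).
\]
A \emph{chord} is a side or a diagonal of $\mathcal P_n$.

\begin{enumerate}
\item \emph{Exact density} (Section~\ref{sect:density}). For $r>0$ and $0\leqslant\theta\leqslant2\pi$,
\[
f_n^{(d)}(re^{\ii\theta})=\sum_{1\leqslant m<n/2}\ \sum_{l=0}^{m-1}J_m\big(r,\theta+(2l-m)\pi\big),
\]
where $J_m$ is the integral of Gamma functions \eqref{eq:Phi}--\eqref{eq:J} (Theorem~\ref{th:density}). Each term belongs to one chord and vanishes when $r^{1/n}e^{\ii\theta/n}$ lies beyond that chord. For $n=3$ and $n=4$ there is a single term.

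\item \emph{Boundary and interior singularities} (Section~\ref{sect:boundary}). Near a boundary point other than $1$, the density is asymptotic to an explicit positive multiple of $(\text{distance})^{\nu-1}$. It is real analytic away from the origin and the images of the chords. Its radial derivative of order $\nu-1$ jumps at generic points of the image of each chord that is not a diameter (Theorem~\ref{th:boundary}).

\item \emph{The origin} (Section~\ref{sect:origin}). With $\ell=\log(1/|z|)$, the density has the following exact orders as $z\to0$. Theorem~\ref{th:origin} gives the coefficients.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
$d\geqslant3$, $(n,d)\neq(4,3)$ & $(n,d)=(4,3)$ & $d=2$, $n$ odd & $d=2$, $n$ even\\
\hline
$\ell^{n-1}$ & $\ell^4$ & $\ell^{n-2}$ & $|z|^{-2/n}$\\
\hline
\end{tabular}
\end{center}

\item \emph{The phase} (Section~\ref{sect:phase}). The density of $\arg\Delta_n$ on $(0,2\pi)$ is a polynomial in $\theta$ and $\tan\theta$ for odd $n$, and in $\theta$ and $\cot\theta$ for even $n$. We give an exact series for $\Pr\{\Re(\Delta_n)<0\}$ and, for fixed $d$, the rate at which it tends to $\frac12$ as $n\to\infty$ (Theorem~\ref{th:phase}).
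\end{enumerate}

\subsection{Relation to previous work}

The starting point, Lemma~\ref{lem:spectral}, is assembled from known ingredients. Writing a cyclic integral over spheres as the trace of an invariant operator is the method of Clerc, Kobayashi, {\O}rsted and Pevzner \cite{CKOP}. The operator that arises here is a cosine transform on a line bundle over complex projective space. The spectra of such transforms were computed in \cite{OP,HO}.

The density formula also uses the classical fact that a reciprocal product of Gamma functions can have a compactly supported Fourier transform \cite{Ramanujan}. Combining this with Poisson summation is a known way to treat bilateral hypergeometric series; see \cite{CV}. Our main new step is to continue the trace in the angular frequency. The odd part of the continuation is such a bilateral series, and its finitely many Fourier modes correspond to the chords of $\mathcal P_n$.

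The use of roots of unity to describe extremal tuples comes from \cite{LiTan,Pratapsi}, and we adapt it to locate all critical values of $\Delta_n$. For three qubit states, the phase is half the signed area of a random spherical triangle, whose law goes back to Crofton and Exhumatus; see \cite{FJ}.

Table~\ref{tab:status} compares our statements with those of \cite{Zhang}, which are the strongest we know. Beyond the cases in its middle column, our statements are new to the best of our knowledge.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{3.4cm}p{6.8cm}p{4.2cm}}
\hline
Quantity & Previously known & All $n\geqslant3$, $d\geqslant2$\\
\hline
Density & Closed form for $(n,d)=(3,2)$; a single integral for $n=3$; a recursion in general \cite{Zhang} & Theorem~\ref{th:density}\\
Boundary behaviour & $(n,d)=(3,2)$, $z\neq1,-\frac18$ \cite{Zhang} & Theorem~\ref{th:boundary} ($z\neq1$)\\
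Singularity at $0$ & $(n,d)=(3,2)$ \cite{Zhang} & Theorem~\ref{th:origin}\\
Law of the phase & $(n,d)=(3,2)$ \cite{FJ} & Theorem~\ref{th:phase}\\
$\Pr\{\Re(\Delta_n)<0\}$ & $n=3$ \cite{Zhang} & Theorem~\ref{th:phase}\\
\hline
\end{tabular}
\caption{Comparison with earlier results.}\label{tab:status}
\end{table}

Section~\ref{sect:prelim} computes the Mellin--Fourier transform of the law and introduces the kernels $J_m$. Sections~\ref{sect:density}--\ref{sect:phase} contain the results listed above, and Section~\ref{sect:conclusion} states what remains open. The estimates for Gamma integrals are proved in the appendices.

%===================================================%
\section{The spectral series and the chord kernels}\label{sect:prelim}
%===================================================%

Write $\Theta=\arg\Delta_n\in[0,2\pi)$ and $(a)_q=a(a+1)\cdots(a+q-1)$. Unless stated otherwise, implied constants may depend on $n$ and $d$. Define
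\begin{align}
G_s(x)&=\Big[\Gamma\Big(\frac{s+x}2\Big)\Gamma\Big(\frac{s-x}2\Big)\Big]^n,\\
D(y,x)&=\frac{y}{4^{d-2}(d-1)!\,(d-2)!}\prod_{j=1}^{d-2}\big[(y+2j-d+1)^2-x^2\big].\label{eq:D}
\end{align}
The polynomial $D$ is odd in $y$, even in $x$, and has total degree $2d-3$. For qubits, $D(y,x)=y$. We also put
\[
s_*=\frac{2-(n-2)(d-2)}n\leqslant\frac23,\qquad
g_\sigma(y)=\frac{\Gamma(1+\frac{y-\sigma}2)}{\Gamma(\frac{y+\sigma}2)}.
\]

\subsection{The spectral series}

For complex $s,\kappa$ and $q=0,1,\ldots$, let $\sigma=s+d-1$ and $y_q=\kappa+2q+d-1$, and set
\begin{equation}\label{eq:M}
\lambda_q(s,\kappa)=(-1)^q(d-1)!\,\frac{(1+\frac{\kappa-s}2)_q}{(\frac{\kappa+s}2)_{q+d-1}},\qquad
M(s,\kappa)=\sum_{q=0}^\infty D(y_q,\kappa)\,\lambda_q(s,\kappa)^n .
\end{equation}
Writing the Pochhammer symbols as Gamma quotients gives two identities between meromorphic functions:
\begin{equation}\label{eq:lambda}
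\lambda_q=(-1)^q(d-1)!\,\frac{\Gamma(\frac{\kappa+s}2)}{\Gamma(1+\frac{\kappa-s}2)}\,g_\sigma(y_q),
\qquad
\lambda_q^n=(d-1)!^n\,\frac{G_s(\kappa)}{G_\sigma(y_q)}.
\end{equation}
By the first, the terms of $M$ are $O(q^{-1-n(\Re s-s_*)})$, locally uniformly. So $M$ is holomorphic for $\Re s>s_*$ and $\Re(\kappa+s)>0$.

\begin{lem}\label{lem:spectral}
Fix a real $s\geqslant2$.
\begin{enumerate}[(i)]
\item For every $k\in\bbZ$, $\ \bbE\big[|\Delta_n|^{s-2}e^{\ii k\Theta}\big]=M(s,|k|)$.
\item For $\Re\kappa\geqslant0$, $\ \sum_q|D(y_q,\kappa)|\,|\lambda_q(s,\kappa)|^n\leqslant C_s(1+|\kappa|)^{-\nu}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Reversing the cycle conjugates $\Delta_n$, so we may assume $k\geqslant0$. We use the following standard facts about complex spherical harmonics \cite{Folland}. The $L^2$ space of the unit sphere of $\bbC^d$ is the orthogonal sum of pairwise inequivalent irreducible $\mathrm U(d)$-modules $\mathcal H^{p,q}$, the harmonic polynomials of bidegree $(p,q)$. Their dimensions are
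\[
\dim\mathcal H^{p,q}=\frac{(p+q+d-1)(p+1)_{d-2}(q+1)_{d-2}}{(d-1)!\,(d-2)!},
\]
so that $\dim\mathcal H^{q+k,q}=D(y_q,k)$. Finally, $\mathcal H^{q+k,q}$ contains the function $x\mapsto x_1^kY_q(|x_1|^2)$, where
\[
Y_q(u)=\frac{(-1)^q}{(d-1)_q}\,u^{-k}(1-u)^{2-d}\frac{\mathrm d^q}{\mathrm du^q}\big[u^{q+k}(1-u)^{q+d-2}\big]
\]
is a Jacobi polynomial normalized by $Y_q(1)=1$.

Let $T$ be the integral operator with kernel $K(x,x')=|\Inner{x'}{x}|^{s-2-k}\Inner{x'}{x}^k$. The kernel is bounded, so $T$ is Hilbert--Schmidt, and the expectation in (i) equals $\operatorname{Tr}T^n$. By Schur's lemma, $T$ is a scalar on each $\mathcal H^{p,q}$. Since $K(e^{\ii t}x,x')=e^{\ii kt}K(x,x')$, this scalar vanishes unless $p=q+k$.

For $p=q+k$, apply $T$ to $x_1^kY_q(|x_1|^2)$ and evaluate at the first basis vector. As $|x_1|^2\sim\mathrm{Beta}(1,d-1)$, the scalar is
\[
(d-1)\int_0^1u^{\frac{s+k}2-1}(1-u)^{d-2}Y_q(u)\dif u
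=\frac{(d-1)(-1)^q(1+\frac{k-s}2)_q}{(d-1)_q}\int_0^1u^{\frac{s+k}2-1}(1-u)^{q+d-2}\dif u .
\]
Here we integrated by parts $q$ times; the boundary terms vanish at $1$ and are $O(u^{(s+k)/2})$ at $0$. The right-hand side is $\lambda_q(s,k)$.

(ii) Apply $\Gamma(x+a)/\Gamma(x+b)\sim x^{a-b}$, valid as $x\to\infty$ in $\Re x\geqslant0$, to the first identity in \eqref{eq:lambda}. When $|\kappa|+q$ is bounded, use \eqref{eq:M} directly. This gives
\[
|\lambda_q(s,\kappa)|\leqslant C_s(1+|\kappa|)^{s-1}(1+|\kappa|+q)^{-(s+d-2)}.
\]
Also $|D(y_q,\kappa)|\leqslant C(1+|\kappa|+q)^{2d-3}$. Summation over $q$ gives a power of $1+|\kappa|$ with exponent $n(s-1)+2d-2-n(s+d-2)=-\nu$.
\end{proof}

For integers $a\geqslant b\geqslant0$, the choice $s=a+b+2$, $k=a-b$ makes the series stop at $q=b$. Thus every mixed moment $\bbE[\Delta_n^a\overline{\Delta_n}^{\,b}]$ is a sum of $b+1$ explicit rational numbers.

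\subsection{Two Gamma integrals}

Let $c_\sigma(\phi)=(2\cos\phi)^{\sigma-2}$ for $|\phi|<\frac\pi2$, and $c_\sigma(\phi)=0$ otherwise. Cauchy's beta integral \cite[5.12.5]{DLMF}, raised to the $n$-th power, reads
\begin{equation}\label{eq:cauchy}
\frac1{G_\sigma(y)}=\frac1{[\pi\Gamma(\sigma-1)]^n}\int_{-n\pi/2}^{n\pi/2}c_\sigma^{*n}(\phi)\,e^{\ii y\phi}\dif\phi,\qquad\Re\sigma>1,
\end{equation}
where $c_\sigma^{*n}$ is the $n$-fold convolution.

From now on, $m$ is an integer with $1\leqslant m<n/2$, and
\[
|\varphi|\leqslant\pi m,\qquad\alpha=\frac\varphi n,\qquad\beta=\frac{\pi m}n .
\]
Thus $|\alpha|\leqslant\beta<\frac\pi2$. For integers $j\geqslant0$ put
\[
P_j(s,\varphi)=\int_\bbR\tau^jG_s(\ii\tau)e^{\varphi\tau}\dif\tau,\qquad
Q_j(\sigma)=\int_\bbR\frac{y^je^{\ii\pi my}}{G_\sigma(y)}\dif y .
\]
The first integral is taken for $\Re s>0$, and its integrand decays exponentially. The second converges absolutely for $n(\Re\sigma-1)>j+1$.

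\begin{lem}\label{lem:PQ}
The function $P_j$, with values in $C[-\pi m,\pi m]$, and the function $Q_j$ continue meromorphically to $\bbC$, and all their poles are real. Moreover:
\begin{enumerate}[(i)]
\item For some $\varepsilon>0$, as $s\to\infty$ in $|\arg s|\leqslant\frac\pi2+\varepsilon$, uniformly in $\varphi$,
\[
\frac{P_j(s,\varphi)}{G_s(0)}=\sqrt{\frac{2\pi}n}\;s^{j+\frac12}(\cos\alpha)^{n-1-ns}\big(\tan^j\alpha+O(|s|^{-1})\big).
\]
\item As $\sigma\to\infty$ in any vertical strip,
\[
G_\sigma(0)Q_j(\sigma)=\sqrt{\frac{2\pi}n}\;\sigma^{j+\frac12}(\cos\beta)^{n\sigma-n-1}\big((\ii\tan\beta)^j+O(|\sigma|^{-1})\big).
\]
\item For $\Re\sigma\geqslant j+3$, $\ |G_\sigma(0)Q_j(\sigma)|\leqslant C|\sigma|^{j+n/2}(\cos\beta)^{n\Re\sigma}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:PQ}.

\subsection{The chord kernels}

For $\Re s>\max(0,s_*)$, define the absolutely convergent integral
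\begin{equation}\label{eq:Phi}
\Phi_m(s,\varphi)=(-1)^{m(d-1)+1}\frac{(d-1)!^n}{4\pi}\iint_{\bbR^2}\frac{G_s(\ii\tau)}{G_{s+d-1}(y)}\,D(y,\ii\tau)\,e^{\varphi\tau}\sin(\pi my)\dif y\dif\tau .
\end{equation}
It is even in $\varphi$. The \emph{chord kernel} is its inverse Mellin transform,
\begin{equation}\label{eq:J}
J_m(r,\varphi)=\lim_{R\to\infty}\frac1{2\pi\ii}\int_{1-\ii R}^{1+\ii R}\Phi_m(s,\varphi)\,r^{-s}\dif s,\qquad r>0 .
\end{equation}
Its support and its leading coefficient are given by
\begin{align}
\rho_m(\varphi)&=\Big(\frac{\cos\beta}{\cos\alpha}\Big)^n\leqslant1,\\
A_m(\varphi)&=(-1)^{(m-1)(d-1)}\frac{2^{\nu+1}(d-1)!^{n-1}}{n\,(d-2)!}\,\tan\beta\,(\tan^2\beta-\tan^2\alpha)^{d-2}(\cos\alpha)^{n-1}(\cos\beta)^{n(d-2)-1}.\label{eq:A}
\end{align}

\begin{prop}\label{prop:kernel}
\begin{enumerate}[(i)]
\item The function $\Phi_m$, with values in $C[-\pi m,\pi m]$, continues meromorphically to $\bbC$ with only real poles. As $s\to\infty$ in any vertical strip, uniformly in $\varphi$,
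\begin{equation}\label{eq:Phiasym}
\Phi_m(s,\varphi)=\rho_m(\varphi)^s\big(A_m(\varphi)s^{-\nu}+O(|s|^{-\nu-1})\big).
\end{equation}
\item With $h=\log(\rho_m(\varphi)/r)$, and excluding $h=0$ if $\nu=1$,
\begin{equation}\label{eq:Jlocal}
J_m(r,\varphi)=A_m(\varphi)\frac{h_+^{\nu-1}}{(\nu-1)!}+e_m(h,\varphi).
\end{equation}
Here $h_+^{\nu-1}$ is $h^{\nu-1}$ for $h>0$ and $0$ otherwise. The remainder $e_m$ is jointly continuous, is $C^{\nu-1}$ in $h$, vanishes for $h\leqslant0$, and is $O(h^\nu)$ for $0<h\leqslant1$, uniformly in $\varphi$.
\item We have $|J_m(r,\varphi)|\leqslant C/r$, and $\int_0^\infty J_m(r,\varphi)r^{s-1}\dif r=\Phi_m(s,\varphi)$ for $\Re s>1$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Expand $D(y,\ii\tau)$ in monomials $y^j\tau^{j'}$ with $j$ odd. Such a monomial contributes $-\ii\,Q_j(s+d-1)P_{j'}(s,\varphi)$ to the double integral in \eqref{eq:Phi}. This gives the continuation.

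For the asymptotics, use Lemma~\ref{lem:PQ}(i),(ii) and
\[
\frac{G_s(0)}{G_{s+d-1}(0)}=\Big(\frac2s\Big)^{n(d-1)}\big(1+O(|s|^{-1})\big).
\]
Only the top-degree part of $D(y,\ii\tau)$ contributes to the leading term. That part is $y(y^2+\tau^2)^{d-2}/[4^{d-2}(d-1)!(d-2)!]$. So the double integral equals
\[
\rho_m(\varphi)^ss^{-\nu}\bigg[\frac{2\pi}n\,2^{n(d-1)}\,
\frac{\tan\beta\,(\tan^2\alpha-\tan^2\beta)^{d-2}}{4^{d-2}(d-1)!\,(d-2)!}(\cos\alpha)^{n-1}(\cos\beta)^{n(d-2)-1}+O(|s|^{-1})\bigg].
\]
Multiplying by the constant in \eqref{eq:Phi} gives \eqref{eq:Phiasym}.

(ii) Put $E(s)=\rho_m(\varphi)^{-s}\Phi_m(s,\varphi)-A_m(\varphi)s^{-\nu}$. This function is holomorphic on $\Re s\geqslant1$. By \eqref{eq:Phiasym} and Lemma~\ref{lem:PQ}(i),(iii), it has at most polynomial growth there, and $s^{\nu+1}E(s)$ is bounded on $\Re s=1$. The Phragm\'en--Lindel\"of principle gives $|E(s)|\leqslant C|s|^{-\nu-1}$ on the whole half-plane, uniformly in $\varphi$.

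The term $A_ms^{-\nu}$ produces the first term of \eqref{eq:Jlocal}. The remainder is
\[
e_m(h,\varphi)=\frac1{2\pi\ii}\int_{\Re s=c}E(s)e^{sh}\dif s,
\]
for any $c\geqslant1$. It is jointly continuous and can be differentiated $\nu-1$ times in $h$. Moreover $|e_m(h,\varphi)|\leqslant Cc^{-\nu}e^{ch}$. For $h\leqslant0$ let $c\to\infty$, and for $0<h\leqslant1$ take $c=1/h$.

(iii) Taking $c=1$ gives the bound. For $\Re s>1$, Fubini's theorem and Cauchy's formula give $\int_0^\infty e_m(h,\varphi)e^{-sh}\dif h=E(s)$, which is the stated Mellin transform.
\end{proof}

%===================================================%
\section{The exact density}\label{sect:density}
%===================================================%

\subsection{The chord formula}

For $0\leqslant\theta\leqslant2\pi$ and $0\leqslant l<m$, put
\[
\varphi_{m,l}=\theta+(2l-m)\pi\in[-\pi m,\pi m].
\]
Consider the chord joining $e^{-2\pi\ii l/n}$ to $e^{2\pi\ii(m-l)/n}$. It lies at distance $\cos(\pi m/n)$ from $0$, and its normal makes the angle $\varphi_{m,l}/n$ with the ray $\arg w=\theta/n$. The ray therefore meets it at $|w|=\rho_m(\varphi_{m,l})^{1/n}$. For $0<\theta<2\pi$, the pairs $(m,l)$ list exactly the chords met by the open ray. The pair $(1,0)$ is the side, so
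\[
\cB_n=\{re^{\ii\theta}:0\leqslant r\leqslant\rho_1(\theta-\pi),\ 0\leqslant\theta\leqslant2\pi\}.
\]

\begin{thrm}\label{th:density}
For every $n\geqslant3$ and $d\geqslant2$, the invariant $\Delta_n$ has the planar density
\begin{equation}\label{eq:density}
f_n^{(d)}(re^{\ii\theta})=\sum_{1\leqslant m<n/2}\ \sum_{l=0}^{m-1}J_m(r,\varphi_{m,l}),\qquad r>0,\quad0\leqslant\theta\leqslant2\pi .
\end{equation}
The term with index $(m,l)$ vanishes for $r>\rho_m(\varphi_{m,l})$. If $(n,d)\neq(3,2)$, the density is continuous on $\bbC\setminus\{0\}$.
\end{thrm}

\begin{proof}
Fix a real $s\geqslant2$ and put $\sigma=s+d-1$.
\begin{itemize}
\item \textbf{Step 1: The odd part of $M$ is a bilateral series.} Fix $\kappa\in\ii\bbR$ and let $F(y)=D(y,\kappa)/G_\sigma(y)$. This is an odd entire function of $y$, and it is unchanged by $\kappa\mapsto-\kappa$. By \eqref{eq:lambda},
\begin{align*}
M(s,\kappa)&=(d-1)!^nG_s(\kappa)\sum_{q\geqslant0}F(\kappa+d-1+2q),\\
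-M(s,-\kappa)&=(d-1)!^nG_s(\kappa)\sum_{q\geqslant0}F(\kappa-d+1-2q).
\end{align*}
The points of $\kappa+d-1+2\bbZ$ that occur in neither sum are $\kappa+d-1-2j$ with $1\leqslant j\leqslant d-2$. By \eqref{eq:D}, $F$ vanishes at all of them. Hence
\begin{equation}\label{eq:bilateral}
M(s,\kappa)-M(s,-\kappa)=(d-1)!^nG_s(\kappa)\sum_{q\in\bbZ}F(\kappa+d-1+2q).
\end{equation}

\item \textbf{Step 2: The bilateral series has finitely many Fourier modes.} By the reflection formula, $F(y)=O(|y|^{-1-n(s-s_*)})$ in horizontal strips. So $x\mapsto\sum_{q\in\bbZ}F(x+2q)$ is entire, odd and $2$-periodic. Its $m$-th sine coefficient is $\int_\bbR F(y)\sin(\pi my)\dif y$.

The Fourier transform of $F$ is continuous. By \eqref{eq:cauchy}, it is a linear combination of distributional derivatives of $c_\sigma^{*n}$, so it vanishes for $|\phi|\geqslant n\pi/2$. Only the coefficients with $m<n/2$ survive. The finite sine expansion holds for real $x$, and therefore for all complex $x$. Taking $x=\kappa+d-1$ in \eqref{eq:bilateral},
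\begin{equation}\label{eq:odd}
M(s,\kappa)-M(s,-\kappa)=(d-1)!^nG_s(\kappa)\sum_{1\leqslant m<n/2}(-1)^{m(d-1)}\sin(\pi m\kappa)\int_\bbR\frac{D(y,\kappa)\sin(\pi my)}{G_\sigma(y)}\dif y .
\end{equation}

\item \textbf{Step 3: The odd part determines $M$.} By Lemma~\ref{lem:spectral}(ii), $M(s,\kappa)=O(|\kappa|^{-1})$ in $\Re\kappa\geqslant0$. For $k>0$, Cauchy's formula gives
\begin{equation}\label{eq:split}
M(s,k)=\frac1{2\pi}\int_\bbR\frac{M(s,\ii\tau)-M(s,-\ii\tau)}{k-\ii\tau}\dif\tau .
\end{equation}
Indeed, with $\kappa=\ii\tau$, the first term gives $M(s,k)$ when the contour is closed to the right, and the second gives $0$ when it is closed to the left. The numerator vanishes at $\tau=0$, so \eqref{eq:split} extends to $k=0$ by dominated convergence.

For integer $k$,
\[
\frac{\sin(\pi m\ii\tau)}{k-\ii\tau}=-\frac12\int_{-\pi m}^{\pi m}e^{\ii k(\varphi+\pi m)}e^{\varphi\tau}\dif\varphi .
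\]
Insert this and \eqref{eq:odd} into \eqref{eq:split}. The integrals converge absolutely, and comparison with \eqref{eq:Phi} gives
\[
M(s,|k|)=\sum_{1\leqslant m<n/2}\int_{-\pi m}^{\pi m}e^{\ii k(\varphi+\pi m)}\Phi_m(s,\varphi)\dif\varphi .
\]
This holds first for integers $k\geqslant0$, and then for all $k\in\bbZ$ because $\Phi_m$ is even in $\varphi$. Cutting $[-\pi m,\pi m]$ into $m$ intervals of length $2\pi$, we obtain
\begin{equation}\label{eq:Fourier}
M(s,|k|)=\int_0^{2\pi}e^{\ii k\theta}\,\Psi(s,\theta)\dif\theta,\qquad
\Psi(s,\theta):=\sum_{1\leqslant m<n/2}\sum_{l=0}^{m-1}\Phi_m(s,\varphi_{m,l}).
\end{equation}

\item \textbf{Step 4: Identification of the law.} Let $\tilde f$ be the right-hand side of \eqref{eq:density}. By Proposition~\ref{prop:kernel}, it vanishes for $r>1$, is integrable on $\bbC$, and satisfies $\int_0^\infty\tilde f(re^{\ii\theta})r^{s-1}\dif r=\Psi(s,\theta)$. For integers $a,b\geqslant0$, \eqref{eq:Fourier} and Lemma~\ref{lem:spectral}(i) give
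\[
\int_\bbC z^a\bar z^b\tilde f(z)\dif\Re z\dif\Im z=M(a+b+2,|a-b|)=\bbE\big[\Delta_n^a\overline{\Delta_n}^{\,b}\big].
\]
Polynomials in $z,\bar z$ are dense in the continuous functions on the closed unit disk, so $\tilde f$ is the density of $\Delta_n$.
\end{itemize}
The vanishing statement follows from \eqref{eq:Jlocal}. So does continuity in $(r,\theta)$ when $\nu\geqslant2$. The values at $\theta=0$ and $\theta=2\pi$ agree, as one sees by replacing $l$ with $m-1-l$ and using that $J_m$ is even in $\varphi$.
\end{proof}

From now on, $f_n^{(d)}$ means the version \eqref{eq:density} of the density.

\subsection{Three states: a hypergeometric form}

For $n=3$ there is a simpler expression. Its proof is independent of Theorem~\ref{th:density}, so it provides a check on the constants in Section~\ref{sect:local}.

\begin{prop}\label{prop:three}
Let $d\geqslant3$, $z\in\cB_3\setminus\{0\}$ and $t=1+2\Re z$. Then
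\begin{equation}\label{eq:three}
f_3^{(d)}(z)=2\sqrt3\,(d-1)^2(d-2)\int_{3|z|^{2/3}}^t(t-v)^{d-3}\;{}_2F_1\Big(\frac13,\frac23;1;1-\frac{27|z|^2}{v^3}\Big)\frac{\mathrm dv}v .
\end{equation}
In particular, $t^{3-d}f_3^{(d)}(z)$ depends only on $|z|^2/t^3$.
\end{prop}

\begin{proof}
Let $w_j=\Inner{\psi_j}{\psi_{j+1}}$ with indices modulo $3$, and let $u_j=|w_j|^2$ and $z=w_1w_2w_3$. The Gram determinant is $t-u_1-u_2-u_3$. The overlap $w_1$ has density $\frac{d-1}\pi(1-u_1)^{d-2}$. The projection $x$ of $\psi_3$ onto the span of $\psi_1,\psi_2$ has density $\frac{(d-1)(d-2)}{\pi^2}(1-|x|^2)^{d-3}$. The map $x\mapsto(w_2,w_3)$ multiplies volume by $1-u_1$, and the Gram determinant equals $(1-u_1)(1-|x|^2)$. Hence $(w_1,w_2,w_3)$ has density
\[
\pi^{-3}(d-1)^2(d-2)(t-u_1-u_2-u_3)^{d-3}
\]
on the set where the Gram matrix is positive definite. If $|z|<1$, some $u_j$ is less than $1$, so this condition reduces to $t>u_1+u_2+u_3$ by Sylvester's criterion.

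For Lebesgue measure $\mathrm dx_1\mathrm dx_2$ on the simplex $x_1+x_2+x_3=1$, and for $a>0$,
\[
\int(x_1x_2x_3)^{a-1}\dif x_1\dif x_2=\frac{\Gamma(a)^3}{\Gamma(3a)}
=2\sqrt3\,\pi\int_0^{1/27}\xi^{a-1}\,{}_2F_1\big(\tfrac13,\tfrac23;1;1-27\xi\big)\dif\xi .
\]
The second equality follows from termwise integration, Gauss's sum and the triplication formula. So the image of $\mathrm du_1\mathrm du_2\mathrm du_3$ under $(v,\xi)=(u_1+u_2+u_3,\,u_1u_2u_3)$ has density $2\sqrt3\,\pi v^{-1}{}_2F_1(\frac13,\frac23;1;1-27\xi/v^3)$ on $27\xi<v^3$.

After two of the three phases are integrated out, Lebesgue measure on $\bbC^3$ becomes $\frac{\pi^2}2\mathrm du_1\mathrm du_2\mathrm du_3\,\mathrm d\theta$. The area element of $z$ is $\frac12\mathrm d\xi\,\mathrm d\theta$. This gives \eqref{eq:three} almost everywhere, and both sides are continuous.
\end{proof}

%===================================================%
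\section{Local behaviour of the density}\label{sect:local}
%===================================================%

\subsection{The boundary and the diagonals}\label{sect:boundary}

Let $\Sigma_n=\{0\}\cup\{w^n:w\text{ lies on a chord of }\mathcal P_n\}$.

\begin{thrm}\label{th:boundary}
Let $n\geqslant3$ and $d\geqslant2$.
\begin{enumerate}[(i)]
\item Let $0<\theta<2\pi$ and $h=\log(\rho_1(\theta-\pi)/r)$. As $h\downarrow0$, locally uniformly in $\theta$,
\[
f_n^{(d)}(re^{\ii\theta})=\frac{A_1(\theta-\pi)}{(\nu-1)!}\,h^{\nu-1}+O(h^\nu),
\]
where $A_1(\theta-\pi)>0$ is given by \eqref{eq:A} with $\alpha=\frac{\theta-\pi}n$ and $\beta=\frac\pi n$.
\item Let $0<\theta<2\pi$, and suppose that $r_0=\rho_m(\varphi_{m,l})$ for exactly one pair $(m,l)$. As $r$ decreases through $r_0$, the derivative $(-r\partial_r)^{\nu-1}f_n^{(d)}(re^{\ii\theta})$ jumps by $A_m(\varphi_{m,l})\neq0$.
\item The density is real analytic on $\bbC\setminus\Sigma_n$.
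\end{enumerate}
\end{thrm}

\begin{proof}
For $0<\theta<2\pi$, the ray $\arg w=\theta/n$ meets diagonals only in the interior of $\mathcal P_n$. Hence $\rho_m(\varphi_{m,l})<\rho_1(\theta-\pi)$ for $m\geqslant2$, and near the boundary only $J_1$ contributes to \eqref{eq:density}. Also $|\alpha|<\beta$, so $A_m\neq0$ and $A_1>0$. Parts (i) and (ii) now follow from \eqref{eq:Jlocal}.

For (iii), view $\Delta_n$ as a real-analytic map from a compact product of spheres to $\bbC$. Near a regular value it is an analytically trivial fibration, so integration over the compact fibre gives an analytic density. This density agrees with \eqref{eq:density}, which is continuous off $\Sigma_n$. It remains to show that every nonzero critical value lies in $\Sigma_n$.

At a critical point with $\Delta_n\neq0$, there is $c\in\bbC\setminus\{0\}$ with $\Re(c\,\mathrm d\log\Delta_n)=0$. Put $w_j=\Inner{\psi_j}{\psi_{j+1}}$, with indices modulo $n$. Varying $\psi_j$ in the directions orthogonal to it shows that the left-hand side of
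\begin{equation}\label{eq:critical}
\frac{c}{w_j}\,\psi_{j+1}+\frac{\bar c}{\bar w_{j-1}}\,\psi_{j-1}=2\Re(c)\,\psi_j
\end{equation}
is a multiple of $\psi_j$. Taking the inner product with $\psi_j$ identifies the multiple, which proves \eqref{eq:critical}.

The components of the two terms orthogonal to $\psi_j$ must have equal norms, so $|w_j|^{-2}-1=|w_{j-1}|^{-2}-1$. Thus all $|w_j|$ are equal. After changing the phases of the $\psi_j$, we may assume that every $w_j$ equals the same $w$, with $w^n=\Delta_n$. Expand $\psi_j=\sum_{\omega^n=1}\omega^jv_\omega$ with $v_\omega\in\bbC^d$. By \eqref{eq:critical}, $v_\omega=0$ unless $\Re(c\omega/w)=\Re(c)$. A line contains at most two roots of unity, so at most two $v_\omega$ are nonzero. Parseval's identity gives $\sum_\omega\|v_\omega\|^2=1$ and $w=\sum_\omega\omega\|v_\omega\|^2$. Hence $w$ lies on a chord.
\end{proof}

In particular, three qubit states are the only case in which the density has a nonzero limit along the boundary.

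\begin{exam}
For $n=3$, part (i) gives
\[
f_3^{(d)}(re^{\ii\theta})\sim\frac{8(d-1)^2}{\sqrt3}\cos^2\alpha\,\Big(\frac{3-\tan^2\alpha}4\Big)^{d-2}h^{d-2},\qquad\alpha=\frac{\theta-\pi}3 .
\]
On the boundary, $1+2\Re z=3/(4\cos^2\alpha)$. For $d=2$ the limit is therefore $2\sqrt3/(1+2\Re z)$, as in \cite[Proposition~6.4]{Zhang}. For $d\geqslant3$ the same asymptotics follow from \eqref{eq:three}, because $t-3|z|^{2/3}\sim\frac14(3-\tan^2\alpha)h$.
\end{exam}

\subsection{The origin: four regimes}\label{sect:origin}

For $d\geqslant3$ and $(n,d)\neq(4,3)$, put
\[
C_{n,d}=\sum_{q=0}^\infty(-1)^{nq}(2q+d-1)\binom{q+d-2}q^{2-n}.
\]
The series converges unless $(n,d)=(3,3)$, where we take its Abel sum. For even $n$, put
\[
\Omega_n(\theta)=\frac1{\pi n}\sum_{k\in\bbZ}\bigg[\frac{\Gamma(\frac{|k|}2+\frac1n)}{\Gamma(\frac{|k|}2+1-\frac1n)}\bigg]^ne^{\ii k\theta}.
\]
The coefficients are $O(|k|^{2-n})$, so $\Omega_n$ is continuous.

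\begin{thrm}\label{th:origin}
Let $n\geqslant3$, $z=re^{\ii\theta}$ and $\ell=\log(1/r)$. The following hold as $r\to0$, uniformly in $\theta$.
\begin{enumerate}[(i)]
\item If $d\geqslant3$ and $(n,d)\neq(4,3)$, then $C_{n,d}>0$ and
\[
f_n^{(d)}(z)=\frac{(2d-2)^{n-1}C_{n,d}}{\pi\,(n-1)!}\,\ell^{n-1}+O(\ell^{n-2}).
\]
Moreover $C_{3,d}=d-2$, so $f_3^{(d)}(z)\sim\frac2\pi(d-1)^2(d-2)\,\ell^2$.
\item For four qutrit states, $f_4^{(3)}(z)=\dfrac4{3\pi}\,\ell^4+O(\ell^3)$.
\item If $n$ is odd, $f_n^{(2)}(z)=\dfrac{2^{n-2}\,n}{\pi\,(n-2)!}\,\ell^{n-2}+O(\ell^{n-3})$.
\item If $n$ is even, $f_n^{(2)}(z)=\Omega_n(\theta)\,r^{-2/n}+O(\ell^n)$, and $\Omega_n(\theta)>0$ for all $\theta$.
\end{enumerate}
\end{thrm}

\begin{proof}
\begin{itemize}
\item \textbf{Step 1: Reduction to the poles of $M$.} By Proposition~\ref{prop:kernel}(i), the function $\Psi$ in \eqref{eq:Fourier} is meromorphic in $s$, with values in $C[0,2\pi]$ and only real poles. Choose $\varepsilon>0$ so that no $\Phi_m$ has a pole in $[-\varepsilon,0)$. By \eqref{eq:Phiasym}, we may move the contour in \eqref{eq:J} to $\Re s=-\varepsilon$. This gives
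\begin{equation}\label{eq:residues}
f_n^{(d)}(re^{\ii\theta})=\sum_{0\leqslant s_0<1}\operatorname*{Res}_{s=s_0}\big[\Psi(s,\theta)e^{s\ell}\big]+O(r^\varepsilon).
\end{equation}
For $\nu\geqslant2$, the shifted integral converges absolutely. For $\nu=1$, the term $A_m\rho_m^s/s$ contributes $0$ to it when $r<\rho_m$, and the rest converges absolutely.

The identity \eqref{eq:Fourier} persists under continuation in $s$. Each Laurent coefficient of $\Psi$ is therefore a continuous function of $\theta$, and its Fourier coefficients are the corresponding Laurent coefficients of $M(s,|k|)/2\pi$. So it suffices to study $M(s,k)$ for each fixed integer $k\geqslant0$. No uniformity in $k$ is needed.

\item \textbf{Step 2: Continuation of the series.} By \eqref{eq:lambda},
\begin{equation}\label{eq:MZ}
M(s,k)=(d-1)!^n\bigg[\frac{\Gamma(\frac{k+s}2)}{\Gamma(1+\frac{k-s}2)}\bigg]^nZ_k(s),\qquad
Z_k(s)=\sum_{q\geqslant0}(-1)^{nq}D(y_q,k)\,g_{s+d-1}(y_q)^n .
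\end{equation}
In $\Re s\geqslant0$, the prefactor has a pole only for $k=0$. That pole is at $s=0$ and has order $n$.

Each term of $Z_k$ is holomorphic for $\Re s<2$. By \eqref{eq:gexp}, it has an expansion to any order in the powers $(-1)^{nq}y_q^{-1-2j-n(s-s_*)}$, $j\geqslant0$. The coefficients are entire in $s$, and the remainder is locally uniform. At $s=s_*$, the coefficient for $j=0$ is $4/[(d-1)!(d-2)!]$.

If $n$ is odd, the sums of these powers over $q$ are alternating Hurwitz zeta functions. They are entire, and they are the locally uniform limits of their Abel means. So $Z_k$ is holomorphic in $\Re s<2$, and it and its derivatives can be computed by Abel summation.

If $n$ is even, the sums are ordinary Hurwitz zeta functions. In $\Re s<2$, the function $Z_k$ then has at most simple poles, at the points $s_*-2j/n$, and
\begin{equation}\label{eq:resZ}
\operatorname*{Res}_{s=s_*}Z_k(s)=\frac2{n\,(d-1)!\,(d-2)!}.
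\end{equation}
For even $n$, we have $s_*=2/n$ if $d=2$, $s_*=0$ if $(n,d)=(4,3)$, and $s_*<0$ otherwise.

\item \textbf{Step 3: Case (i).} The only pole in $\Re s\geqslant0$ is at $s=0$, and it occurs only for $k=0$. From \eqref{eq:M},
\[
\lim_{s\to0}s\lambda_q(s,0)=(-1)^q\,2(d-1)\binom{q+d-2}q^{-1},\qquad
D(y_q,0)=\frac{2q+d-1}{d-1}\binom{q+d-2}q^2 .
\]
Hence $s^nM(s,0)\to2^n(d-1)^{n-1}C_{n,d}$, and \eqref{eq:residues} gives the stated expansion.

To see that $C_{n,d}>0$, note that
\[
(2q+d-1)\binom{q+d-2}q^{-1}=(d-2)!\bigg[\frac1{(q+1)_{d-3}}+\frac1{(q+2)_{d-3}}\bigg]
\]
is nonincreasing in $q$. For $n=3$, the alternating sum telescopes to $d-2$; for $d=3$ it is the Abel sum of $2-2+2-\cdots$, which is $1$. For odd $n\geqslant5$, the terms alternate and decrease strictly in modulus. For even $n$ they are positive.

\item \textbf{Step 4: Case (ii).} By \eqref{eq:MZ} and \eqref{eq:resZ}, $M(s,0)\sim2^4(2/s)^4(4s)^{-1}=64s^{-5}$. For $k\geqslant1$, the pole at $0$ is simple. The leading term in \eqref{eq:residues} is thus $\frac{64}{2\pi}\cdot\frac{\ell^4}{4!}=\frac4{3\pi}\ell^4$.

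\item \textbf{Step 5: Case (iii).} Again only $k=0$ gives a pole. We have $M(s,0)=(2/s)^nS(s)$, where
\[
S(s)=\lim_{x\uparrow1}\sum_{q\geqslant0}(-x)^q(2q+1)\bigg[\frac{(1-\frac s2)_q}{(1+\frac s2)_q}\bigg]^n .
\]
At $s=0$ the bracket equals $1$ and has derivative $-H_q$, where $H_q$ is the $q$-th harmonic number. Now
\[
\sum_q(2q+1)x^q=\frac{1+x}{(1-x)^2},\qquad
\sum_q(2q+1)H_qx^q=\frac{2x-(1+x)\log(1-x)}{(1-x)^2}.
\]
Letting $x\to-1$ gives $S(0)=0$ and $S'(0)=n/2$. So $M(s,0)\sim2^{n-1}n\,s^{1-n}$, and (iii) follows.

\item \textbf{Step 6: Case (iv).} There is a simple pole at $s_*=2/n$ and a pole of order at most $n+1$ at $0$. By \eqref{eq:MZ} and \eqref{eq:resZ}, the residue of $\Psi$ at $2/n$ has the same Fourier coefficients as $\Omega_n$. This proves the expansion.

For positivity, write
\[
\frac{\Gamma(\frac k2+\frac1n)}{\Gamma(\frac k2+1-\frac1n)}=\frac1{\Gamma(1-\frac2n)}\int_0^1(\sqrt u)^k\,u^{\frac1n-1}(1-u)^{-\frac2n}\dif u .
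\]
These numbers are the moments of a nonzero positive measure on $(0,1)$. So are their $n$-th powers, by multiplicative convolution. Hence $\Omega_n$ is a positive mixture of the Poisson kernels $\sum_kx^{|k|}e^{\ii k\theta}\geqslant\frac{1-x}{1+x}$, and it is bounded below by a positive constant.\qedhere
\end{itemize}
\end{proof}

For $n=3$, part (iii) gives the coefficient $\frac6\pi$ of \cite[Proposition~6.4]{Zhang}. Part (i) agrees with \eqref{eq:three}, since ${}_2F_1(\frac13,\frac23;1;1-x)=\frac{\sqrt3}{2\pi}\log\frac1x+O(1)$ on $(0,1]$.

%===================================================%
\section{The phase and the sign of the real part}\label{sect:phase}
%===================================================%

\begin{thrm}\label{th:phase}
Let $n\geqslant3$ and $d\geqslant2$.
\begin{enumerate}[(i)]
\item The phase $\Theta$ has the density $\Psi(2,\theta)$ of \eqref{eq:Fourier}. On $(0,2\pi)$, up to removable singularities, this is a polynomial in $\theta$ and $\tan\theta$ if $n$ is odd, and in $\theta$ and $\cot\theta$ if $n$ is even.
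\item With $M$ as in \eqref{eq:M},
\begin{equation}\label{eq:negative}
\Pr\{\Re(\Delta_n)<0\}=\frac12-\frac2\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\,M(2,2j+1).
\end{equation}
\item For fixed $d$ and $n\to\infty$, with an implied constant depending only on $d$,
\[
\Pr\{\Re(\Delta_n)<0\}=\frac12-\frac{2d}\pi\bigg[\frac{\sqrt\pi\,\Gamma(d)}{2\,\Gamma(d+\frac12)}\bigg]^n\bigg(1+O\Big(\Big(\frac3{2d+1}\Big)^n\Big)\bigg).
\]
\end{enumerate}
\end{thrm}

\begin{proof}
(i) Integrating \eqref{eq:density} against $r\dif r$ gives $\Psi(2,\theta)$. This is a linear combination of the functions $P_j(2,\varphi_{m,l})$ with constant coefficients. Since $G_2(\ii\tau)=(\frac{\pi\tau}2)^n\sinh^{-n}(\frac{\pi\tau}2)$, moving the contour gives
\[
P_j(2,\varphi)=\Big(\frac\pi2\Big)^nU^{(n+j)}(\varphi),\qquad
U(\varphi)=\int_{\bbR+\ii}\frac{e^{\varphi\tau}}{\sinh^n(\pi\tau/2)}\dif\tau .
\]
The same integral over $\bbR-\ii$ equals $(-1)^ne^{-2\ii\varphi}U(\varphi)$. The two integrals differ by $2\pi\ii$ times the residue at $0$, which is a polynomial in $\varphi$. So $U$ is a polynomial divided by $(-1)^ne^{-2\ii\varphi}-1$. The reciprocal of this denominator is an affine function of $\tan\varphi$ for odd $n$, and of $\cot\varphi$ for even $n$. Since $\varphi_{m,l}-\theta\in\pi\bbZ$, the claim follows.

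(ii) The Fourier series of the indicator of $\{\cos\theta<0\}$ converges boundedly. Integrate it against the law of $\Theta$ and use Lemma~\ref{lem:spectral}(i).

(iii) We have $|\lambda_q(2,k)|=(d-1)!\,(\frac k2)_q/(1+\frac k2)_{q+d-1}$. This decreases in $q$, and for $q=0$ it decreases in $k$. Put
\[
\mu=\lambda_0(2,1)=\frac{\sqrt\pi\,\Gamma(d)}{2\,\Gamma(d+\frac12)} .
\]
Then $|\lambda_1(2,1)|=\frac\mu{2d+1}$ and $\lambda_0(2,3)=\frac{3\mu}{2d+1}$. The pair $(k,q)=(1,0)$ contributes $d\mu^n$ to the sum in \eqref{eq:negative}. The other pairs contribute, in absolute value, at most
\[
\Big(\frac{3\mu}{2d+1}\Big)^{n-3}\sum_{k\geqslant1}\frac1k\sum_{q\geqslant0}D(y_q,k)\,|\lambda_q(2,k)|^3 .
\]
The double sum is finite by Lemma~\ref{lem:spectral}(ii) with $n=3$.
\end{proof}

\begin{exam}
For four qubit states, only $m=1$ occurs and $D(y,x)=y$. The density of $\Theta$ is then proportional to $\int_\bbR(x/\sinh x)^4e^{2x(\theta-\pi)/\pi}\dif x$. Integrating over $|\theta-\pi|<\frac\pi2$ and over $|\theta-\pi|<\pi$ gives
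\[
\Pr\{\Re(\Delta_4)<0\}=\frac{\int_0^\infty x^3\sinh^{-3}x\dif x}{\int_0^\infty2x^3\cosh x\,\sinh^{-3}x\dif x}
=\frac{\pi^2(12-\pi^2)/16}{\pi^2/2}=\frac{12-\pi^2}8\approx0.2663 .
\]
The same computation for three qubit states gives $\frac16$, the value in \cite[Theorem~6.6]{Zhang}.
\end{exam}

%===================================================%
\section{Concluding remarks}\label{sect:conclusion}
%===================================================%

For Haar-random pure states, the chords of the regular $n$-gon index the terms of the density of $\Delta_n$. The behaviour of its Mellin transform at infinity determines the singularities along the chords that are not diameters, and the poles determine the singularity at the origin. We leave three questions open.
\begin{itemize}
\item \textbf{Simpler kernels.} For $n=3$, the density reduces to the elliptic integral of \cite{Zhang} or to \eqref{eq:three}. We do not know for which $n\geqslant4$ the integral \eqref{eq:J} reduces to hypergeometric functions of one variable.
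\item \textbf{The corner and the diameters.} Formula \eqref{eq:density} holds near $z=1$ and along $(0,1)$, which is the image of the diameters when $n$ is even. We have not derived the local expansions there.
\item \textbf{Mixed states.} Our argument uses that the states are pure. The law of $\operatorname{Tr}(\rho_1\cdots\rho_n)$ for independent induced mixed states is not covered.
\end{itemize}

\appendix

%===================================================%
\section{A ratio of Gamma functions}
%===================================================%

With $u=\frac{\sigma-1}2$ and $y$ large,
\[
\log g_\sigma(y)=-\int_{-u}^u\frac{\Gamma'}\Gamma\Big(\frac{y+1}2+v\Big)\dif v .
\]
By Stirling's series, $\frac{\Gamma'}\Gamma(x+\frac12)-\log x$ has an asymptotic expansion in even negative powers of $x$. Put $x=\frac y2+v$ and expand in $v/y$. Odd powers of $v$ integrate to zero. So $\log g_\sigma(y)$ is $(1-\sigma)\log\frac y2$ plus an expansion in $y^{-2}$ with coefficients polynomial in $\sigma$, of total size $O((1+|\sigma|)^3y^{-2})$. Exponentiating gives, for every $N\geqslant1$,
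\begin{equation}\label{eq:gexp}
g_\sigma(y)^n=\Big(\frac y2\Big)^{n(1-\sigma)}\bigg[\sum_{j=0}^{N-1}\frac{a_j(\sigma)}{y^{2j}}+O\Big(\frac{(1+|\sigma|)^{C_N}}{y^{2N}}\Big)\bigg],\qquad y\geqslant C(1+|\sigma|)^2,
\end{equation}
where the $a_j$ are polynomials and $a_0=1$.

We also need a bound for smaller $y$. For real $y$, replacing $\sigma$ by $\bar\sigma$ in the numerator of $g_\sigma(y)$ does not change the modulus. The two Gamma arguments then differ by the real number $1-\Re\sigma$. Hence, in any vertical strip,
\begin{equation}\label{eq:gbound}
|g_\sigma(y)|\leqslant C|y+\sigma|^{1-\Re\sigma},\qquad y\geqslant0,\quad|\Im\sigma|\geqslant1 .
\end{equation}

%===================================================%
\section{Estimates for the two Gamma integrals}\label{app:PQ}
%===================================================%

This appendix proves Lemma~\ref{lem:PQ}.

\paragraph{Continuation of $P_j$.}
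The integrand has poles at $\tau=\pm\ii(s+2l)$, $l=0,1,\ldots$. We continue $P_j$ by deforming a bounded part of the contour, so that the poles $\ii(s+2l)$ stay on its left and the poles $-\ii(s+2l)$ on its right. This is possible unless two such poles collide, which happens only for $s\in\{0,-1,-2,\ldots\}$. Near any given $s$, the continuation is an integral over a fixed horizontal line plus finitely many residues. Each residue is $e^{\pm\ii(s+2l)\varphi}$ times a polynomial in $\varphi$ with coefficients meromorphic in $s$. So $P_j$ is meromorphic and its poles are real.

\paragraph{Proof of (i).}
By complex conjugation, it suffices to treat $0\leqslant\arg s\leqslant\frac\pi2+\frac\delta2$, where $\delta>0$ is small and fixed. Put $t_0=\tan\alpha$ and $\Lambda=\{t_0+e^{-\ii\delta}x:x\in\bbR\}$. For small $\delta$, this line passes between $-\ii$ and $\ii$. On it, $|1\pm\ii t|\geqslant c(1+|x|)$ and $\arg(1\pm\ii t)\in(-\frac\pi2-\delta,\frac\pi2-\delta)$. So the points $s(1\pm\ii t)/2$ stay in the sector $|\arg|\leqslant\pi-\frac\delta2$. Stirling's formula gives, uniformly on $\Lambda$,
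\[
\frac{G_s(\ii st)}{G_s(0)}\,e^{\varphi st}=(1+t^2)^{-n/2}e^{-nsI(t)}\big(1+O(|s|^{-1})\big),
\]
where $I(t)=t\arctan t-\frac12\log(1+t^2)-\alpha t$. We have $I'(t)=\arctan t-\alpha$, $I(t_0)=\log\cos\alpha$ and $I''(t_0)=\cos^2\alpha$.

We claim that
\begin{equation}\label{eq:descent}
\Re\big[s\big(I(t)-I(t_0)\big)\big]\geqslant c|s|\min(x^2,|x|),\qquad t=t_0+e^{-\ii\delta}x .
\end{equation}
Put $\eta(x)=I'(t)/I'(t_0+x)$. The denominator is real, has the sign of $x$, and has modulus at least $c\min(|x|,1)$. The numerator differs from it by $O(\delta|x|/(1+x^2))$. Hence $\eta=1+O(\delta)$. Also $\Im\arctan t$ has the sign of $\Im t$, which is the sign of $-x$. So $\arg\eta\in[-C\delta,0]$, and
\[
\arg\big(se^{-\ii\delta}\eta\big)\in\Big[-(C+1)\delta,\ \frac\pi2-\frac\delta2\Big].
\]
Since $\frac{\mathrm d}{\mathrm dx}\,sI(t)=se^{-\ii\delta}\eta(x)I'(t_0+x)$, integration from $0$ to $x$ proves \eqref{eq:descent}.

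For $s>0$, substitute $\tau=st$ and rotate $\bbR$ to $\Lambda$, which crosses no pole. This gives
\[
P_j(s,\varphi)=s^{j+1}\int_\Lambda t^jG_s(\ii st)e^{\varphi st}\dif t .
\]
By \eqref{eq:descent} and analytic continuation, the identity holds throughout the sector. Laplace's method at $t_0$, justified by \eqref{eq:descent}, now gives
\[
\frac{P_j(s,\varphi)}{G_s(0)}=s^{j+1}(\cos\alpha)^{-ns}\bigg[\sqrt{\frac{2\pi}{ns\cos^2\alpha}}\;\tan^j\alpha\,\cos^n\alpha+O(|s|^{-3/2})\bigg].
\]
All the estimates are uniform for $|\alpha|\leqslant\beta$. This is (i).

\paragraph{Continuation of $Q_j$.}
For a continuous $2$-periodic function $p$ and $n(\Re\sigma-1)>j+1$, let
\[
\cL_\sigma[p]=\int_\bbR y^jp(y)\frac{G_\sigma(0)}{G_\sigma(y)}\dif y .
\]
We show that the functional $\cL_\sigma$ continues meromorphically to $\bbC$ with only real poles, and that in any vertical strip
\begin{equation}\label{eq:Lbound}
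|\cL_\sigma[p]|\leqslant C|\sigma|^C\|p\|_\infty,\qquad|\Im\sigma|\geqslant1 .
\end{equation}
The case $p(y)=e^{\ii\pi my}$ then gives the continuation of $Q_j$.

Since $G_\sigma$ is even, it suffices to treat $y>0$. By the reflection formula,
\[
\frac{G_\sigma(0)}{G_\sigma(y)}=\Big[\frac1\pi\,\Gamma\Big(\frac\sigma2\Big)^2\sin\frac{\pi(\sigma-y)}2\Big]^ng_\sigma(y)^n .
\]
The bracket is $4$-periodic in $y$. By Stirling's formula, it is polynomially bounded in $\sigma$ in the region of \eqref{eq:Lbound}.

Split the integral at a large $Y$, and use \eqref{eq:gexp} on $(Y,\infty)$. For large $N$, the remainder is absolutely integrable for all $\sigma$ in a prescribed right half-plane. The main terms have the form $\int_Y^\infty b(y)y^{-\gamma}\dif y$, with $b$ periodic and $\gamma\in n\sigma+\bbZ$. Let $b_0$ be the mean of $b$, and let $b_1$ be the periodic primitive of $b-b_0$ with mean zero. Then
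\[
\int_Y^\infty b(y)y^{-\gamma}\dif y=\frac{b_0Y^{1-\gamma}}{\gamma-1}-b_1(Y)Y^{-\gamma}+\gamma\int_Y^\infty b_1(y)y^{-\gamma-1}\dif y .
\]
Iterating this identity gives the continuation. Its poles come from $\gamma=1$ and from $G_\sigma(0)$, so they are real. The continuation does not depend on $Y$. To bound it, take $Y=C(1+|\sigma|)^2$ and use \eqref{eq:gbound} on $(0,Y)$. Every term is then at most $C|\sigma|^C\|p\|_\infty$, which proves \eqref{eq:Lbound}.

\paragraph{Proof of (ii).}
Since $\overline{Q_j(\sigma)}=(-1)^jQ_j(\bar\sigma)$, we may assume $\Im\sigma<0$. In this paragraph put $s=2-\sigma$, so that $\Im s>0$. The reflection formula gives $G_\sigma(y)G_s(y)=[2\pi^2/(\cos\pi y-\cos\pi\sigma)]^n$. Therefore
\[
\frac{G_s(y)}{G_s(0)}=\chi_\sigma(y)\frac{G_\sigma(0)}{G_\sigma(y)},\qquad
\chi_\sigma(y)=\Big(\frac{1-\cos\pi\sigma}{\cos\pi y-\cos\pi\sigma}\Big)^n .
\]
The function $\chi_\sigma$ is $2$-periodic, and $\chi_\sigma=1+O(e^{-\pi|\Im\sigma|})$ uniformly on $\bbR$ as $\Im\sigma\to-\infty$.

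Suppose first that $n(\Re\sigma-1)>j+1$. The poles $\ii(s+2l)$ have negative real part, and the poles $-\ii(s+2l)$ have positive real part. For large $R$, we may therefore compute $P_j(s,\pi m)$ along the path
\[
-\infty-\ii R\ \longrightarrow\ -\ii R\ \longrightarrow\ \ii R\ \longrightarrow\ +\infty+\ii R .
\]
On the horizontal half-lines, the reflection formula bounds the integrand by
\[
C_s|\tau|^{j-n(\Re\sigma-1)}e^{-\pi(n/2-m)|\Re\tau|}.
\]
Their contribution tends to $0$ as $R\to\infty$. Putting $\tau=\ii y$ on the vertical part, we obtain
\[
\frac{P_j(s,\pi m)}{G_s(0)}=\ii^{\,j+1}\,\cL_\sigma\big[\chi_\sigma(y)e^{\ii\pi my}\big].
\]
Both sides are holomorphic for $\Im\sigma<0$, so the identity holds in that whole half-plane. By \eqref{eq:Lbound}, in any vertical strip,
\[
G_\sigma(0)Q_j(\sigma)=\ii^{-j-1}\frac{P_j(2-\sigma,\pi m)}{G_{2-\sigma}(0)}+O\big(|\sigma|^Ce^{-\pi|\Im\sigma|}\big).
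\]
Now apply (i) with $\alpha=\beta$, and use $(2-\sigma)^{j+\frac12}=\ii^{\,2j+1}\sigma^{j+\frac12}(1+O(|\sigma|^{-1}))$. This gives (ii).

\paragraph{Proof of (iii).}
Let $\Re\sigma\geqslant j+3$. Fourier inversion of \eqref{eq:cauchy} gives
\[
Q_j(\sigma)=\frac{2\pi(-\ii)^j}{[\pi\Gamma(\sigma-1)]^n}\big(c_\sigma^{(j)}*c_\sigma^{*(n-1)}\big)(\pi m).
\]
Both $|c_\sigma(\phi)|$ and $|\sigma|^{-j}|c_\sigma^{(j)}(\phi)|$ are at most $C(2\cos\phi)^{\Re\sigma-2-j}$ on $|\phi|<\frac\pi2$. Since $\log\cos$ is concave there, $\prod_k\cos\phi_k\leqslant\cos^n\beta$ whenever $\phi_1+\cdots+\phi_n=\pi m$. So the convolution is at most $C|\sigma|^j(2\cos\beta)^{n\Re\sigma}$. Finally, the duplication formula gives $2^\sigma\Gamma(\frac\sigma2)^2/\Gamma(\sigma-1)=O(|\sigma|^{1/2})$. This proves (iii).\qed

\end{document}
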